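# Batched Ranking with Subset-wise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Gopalan showed that PAC ranking of $n$ Plackett-Luce items, from top-$m$ feedback on adaptively chosen $k$-subsets, takes $\Theta\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ plays. The subset size does not appear in this rate. We ask what larger subsets are good for, and show that they replace adaptivity. We determine the expected sample complexity for every number of batches, up to universal constants, with no assumption on the ratios of the weights. A single batch costs an additional $\frac{n^2}{k^2\epsilon^2}\ln\frac1\delta$ plays. Two batches cost an additional

$$\frac{n^{4/3}}{k^2\epsilon^{2/3}}\Big(\ln\frac1\delta\Big)^{1/3}\Big(\frac{\ln(n/\delta)}{\ln n}\Big)^{2/3}$$

plays. Three batches are always as good as full adaptivity. In particular, with winner feedback and fixed confidence, a schedule drawn before any data is seen can be order-optimal if and only if $k=\Omega(\sqrt{n/\ln n})$.

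## 1 Introduction

Surveys, crowdsourcing tasks and tournaments often compare many items at once, and they usually run in a few waves. The designer of such an experiment must choose both how many items to show together and how often to wait for results.

Saha and Gopalan (2019) studied the first choice for a fully sequential learner in the Plackett-Luce (PL) model. They found that the winner of a $k$-subset is, in the worst case, no more useful for ranking than the winner of a pair. Their algorithms spend about $n/(k-1)$ sequential stages finding a nearly best item, the *pivot*, and then score all other items against it.

This paper asks when that search can be shortened or dropped. Once the number of batches is limited, the subset size matters. Our contributions are as follows.

1. We give a non-adaptive algorithm whose overhead over the adaptive rate is $O\big(\frac{n^2}{k^2\epsilon^2}\ln\frac1\delta\big)$. It uses no pivot (Section 5.1).
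2. We attain the adaptive rate with three batches, for all $k$ and $m$, with no logarithmic loss (Section 5.2).
3. We give a two-batch algorithm with the overhead displayed in the abstract. Its dependence on $\ln(1/\delta)$ changes from a cube root to linear around $\delta=1/n$ (Section 5.3).
4. We prove lower bounds that match all three results in $n,k,m,\epsilon$ and $\delta$ simultaneously (Section 6). They determine the subset size at which each batch becomes unnecessary (Section 7).

The algorithms rest on one property of random partitions. If counting fails to separate two items whose weights differ by $\epsilon$, then both items rarely lose, and such items can be recognised and passed to a later batch. The two-batch lower bound hides two strong items in a crowd of weak ones and bounds the probability that they behave like the crowd during the first batch.

**Related Work.** Comparison algorithms with few rounds go back to Valiant (1975), and pivots drawn from a random sample to Reischuk (1981). For pairwise comparisons with a constant error probability, selecting the top items takes $\Theta(n^2)$ comparisons in one round, $\Theta(n^{4/3})$ in two, and nearly linearly many in three (Braverman et al., 2016, 2019). The closest work is by Agarwal et al. (2022). They obtain the two- and three-round rates in $n$, up to logarithms, for PAC selection under strong stochastic transitivity, a model that includes pairwise PL.

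The exponents $2,\frac43,1$ are thus known for *selection* from pairs. *Sorting* behaves differently: it needs $\Omega(n^{1+1/r})$ comparisons in $r$ rounds even without noise (Alon and Azar, 1988). We show that the full-ranking objective of Saha and Gopalan has the exponents of selection, and we find its exact order in the other four parameters.

Non-adaptive PL estimation is usually analysed under bounded weight ratios (e.g. Hajek et al., 2014), which excludes the instances that make adaptivity useful here. Counting rules were studied by Shah and Wainwright (2018) and, for choice data, by Nguyen (2022). Chierichetti et al. (2026) consider the stronger goal of learning the choice probabilities of every subset. For that goal, non-adaptive algorithms need $\Omega(n^2\ln n/\epsilon^2)$ queries whatever subset sizes they use.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. Throughout, $n\ge3$, $2\le k\le n$, $1\le m\le k$, $0<\epsilon\le\frac14$ and $0<\delta\le\frac1{64}$. Put

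$$L=\ln\frac1\delta,\qquad \Lambda=\ln\frac n\delta,\qquad \ell=\frac{\Lambda}{\ln n}.$$

Unless a parameter is declared fixed, $O$, $\Omega$ and $\Theta$ hide only universal constants. Binary relative entropy is denoted by $\mathrm{kl}$.

### 2.1 The Plackett-Luce model

Item $i$ has an unknown weight $\theta_i\in(0,1]$, normalised so that $\max_i\theta_i=1$. Ties are allowed. The *rank* of an item is its position in a fixed ordering by decreasing weight.

When a set $S$ is played, each $i\in S$ draws an independent exponential clock of rate $\theta_i$, and the items finish in the order of their clocks. Equivalently, each successive finisher is drawn from the remaining items with probability proportional to its weight.

## 3 Problem Setup

**Definition 1 ($\epsilon$-Best-Ranking; Saha and Gopalan, 2019).** Call an ordered pair $(i,j)$ *separated* if $\theta_i\ge\theta_j+\epsilon$. A ranking is an $\epsilon$-Best-Ranking if it places $i$ before $j$ for every separated pair.

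### 3.1 Feedback model

A play consists of exactly $k$ distinct items and reveals the first $m$ finishers in order. Winner feedback is the case $m=1$, and full-ranking feedback is the case $m=k$.

### 3.2 Performance objective

**Definition 2 (Batched PAC ranking).** An $r$-batch algorithm submits at most $r$ lists of plays. Each list may depend on internal randomness and on the feedback from earlier lists. The algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it returns an $\epsilon$-Best-Ranking with probability at least $1-\delta$.

As in Saha and Gopalan (2019), sample complexity means the expected number of plays. Let $T_r$ be the infimum of the worst-case sample complexity over $r$-batch $(\epsilon,\delta)$-PAC algorithms. Define

$$A=\frac{n\Lambda}{m\epsilon^2},\qquad B_1=\frac{n^2L}{k^2\epsilon^2},\qquad B_2=\frac{(n^2\ell)^{2/3}}{k^2}\Big(\frac L{\epsilon^2}\Big)^{1/3}.$$

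**Theorem 3 (Main result).**

$$T_1=\Theta(A+B_1),\qquad T_2=\Theta(A+B_2),\qquad T_r=\Theta(A)\quad(3\le r\le\infty).$$

The upper bounds are Theorems 9–11 and the lower bounds are Theorems 12–14. Both two-batch proofs use the scale $H=(n^2\ell\epsilon^2/L)^{1/3}$. Since $\ell/L\le2$, it satisfies

$$H\le n^{2/3},\qquad B_2=\frac{n^2\ell}{k^2H}=\frac{H^2L}{k^2\epsilon^2}.\tag{1}$$

The following observation, from sorting with imprecise comparisons (Ajtai et al., 2016), lets us decide each pair separately.

**Lemma 4.** Call a tournament *correct* if it contains the edge $i\to j$ for every separated pair $(i,j)$ of its vertices. Sorting a correct tournament on $[n]$ by decreasing out-degree gives a $2\epsilon$-Best-Ranking.

Our algorithms therefore return tournaments. Running them with $\epsilon/2$ and sorting gives $(\epsilon,\delta)$-PAC algorithms with the same order of sample complexity.

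## 4 Comparing Items with PL Loss Counts

Let $\psi(p)=\sqrt p-\sqrt{1-p}$, and set

$$\lambda=6\Lambda,\qquad \kappa=2\cdot10^6,\qquad \Gamma=\frac{\kappa\lambda}{\epsilon^2},\qquad d_0=\Big\lceil\frac{3\Gamma k}{m}\Big\rceil .$$

### 4.1 The Shuffle-and-Count subroutine

**Algorithm 1: Shuffle-and-Count$(V,Z,d)$**

*Input:* a set $V$ with $|V|\ge k$; either $Z=\emptyset$ or $Z=\{b\}$ for a pivot $b\in V$; a number of passes $d$.

1. In each of $d$ independent passes, order $V\setminus Z$ uniformly at random and cut it into blocks of size $k-|Z|$. The block into which an item falls is its *home block*. Fill up the last block, if necessary, with the first items of the ordering. Add $Z$ to every block and play all the blocks.
2. For $i\in V\setminus Z$ and $s\le m$, let $Y_i^s$ be the number of passes in which $i$ is not among the first $s$ finishers of its home block. When the pivot is compared with $i$, its counts $Y_b^s$ are computed on the home blocks of $i$.
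3. *Certify* $i\succ j$ if $\psi(Y_j^s/d)-\psi(Y_i^s/d)>2\sqrt{\lambda/d}$ for some $s\le m$.

A run takes one batch and at most $4d|V|/k$ plays. In particular, $O(d_0)$ passes cost $O(A)$ plays. An item is *unbeaten* if no item is certified over it.

Each count is binomial, say $Y_j^s\sim\mathrm{Bin}(d,p_j^s)$. We call $f_j=p_j^1$ the *loss probability* of $j$. The *companions* of $j$ are the other $k-1$ members of the block on which it is scored.

**Lemma 5 (Concentration).** If $Y\sim\mathrm{Bin}(d,p)$, then $\Pr(|\psi(Y/d)-\psi(p)|\ge y)\le2e^{-dy^2/2}$. Consequently, with probability at least $1-\frac{\delta}{1000n}$ a run is *accurate*, meaning that all its counts satisfy $|\psi(Y/d)-\psi(p)|\le\sqrt{\lambda/d}$. In an accurate run they also satisfy

$$|\sqrt Y-\sqrt{dp}|\le\sqrt\lambda.\tag{2}$$

### 4.2 Which pairs are certified

The results of this subsection use only that the weights in $V$ are at most $1$. Let $U$ be the random set of companions of $j$, and put $z_j=\mathbb E\sum_{u\in U}\frac{\theta_u}{\theta_u+\theta_j}$.

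**Lemma 6 (Loss probabilities).**

- (a) $\frac{z_j}{2+z_j}\le f_j\le z_j$. In particular, $z_j\le4f_j$ when $f_j\le\frac12$.
- (b) If $u$ is always a companion of $j$, then $f_j\ge\frac{\theta_u}{\theta_u+\theta_j}$.
- (c) If $Z=\emptyset$ and $j$ has rank $t\ge2$ within $V$, then $f_j\ge\frac1{24}\min\{1,kt/|V|\}$.

**Lemma 7 (Separation).** If $\theta_i\ge\theta_j$, then $p_i^s\le p_j^s$ for all $s$. If $\theta_i\ge\theta_j+g$ with $g>0$, then:

- (a) when $f_j\le\frac12$, we have $\psi(p_j^1)-\psi(p_i^1)\ge g\sqrt{f_j}/12$;
- (b) when $f_j>\frac12$, some $s\le m$ satisfies $\psi(p_j^s)-\psi(p_i^s)\ge g\sqrt{m/k}/300$.

**Corollary 8 (Certificates).** Consider an accurate run with $d\ge d_0$, and items $i,j\in V$.

- (a) If $i\succ j$ is certified, then $\theta_i>\theta_j$. In particular, an unbeaten item exists.
- (b) If $\theta_i\ge\theta_j+g$ with $g\ge\epsilon$, and $i\succ j$ is not certified, then $df_j<\kappa\lambda/g^2$. In particular, an uncertified separated pair has $f_j<\Gamma/d\le\frac13$.
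- (c) If the run has a pivot $b$, then an uncertified separated pair has $i,j\ne b$ and $\theta_b/\theta_j<\frac{3\Gamma}{2d}\le\frac12$.

## 5 Algorithms

To *pad* a set means to add arbitrary items until it has at least $k$ members. If an algorithm asks for an unbeaten item and none exists, it takes any item.

### 5.1 The Count-and-Rank algorithm (one batch)

**Algorithm 2: Count-and-Rank$(C)$**

1. Pad $C\subseteq[n]$ to a set $V$. Run Shuffle-and-Count$(V,\emptyset,d)$ with $d=d_0+\lceil\kappa|V|L/(k\epsilon^2)\rceil$.
2. Orient each pair in $C$ by its certificate if exactly one direction is certified. Otherwise direct the edge away from the item with the smaller count $Y^1$, breaking ties arbitrarily.

**Theorem 9 (Count-and-Rank: correctness and sample complexity).** Count-and-Rank$(C)$ returns a correct tournament on $C$ with probability at least $1-\delta/5$. It always uses $O\big(A+\frac{|C|^2L}{k^2\epsilon^2}\big)$ plays. Taking $C=[n]$ gives $T_1=O(A+B_1)$.

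The second term contains $L$ rather than $\Lambda$. The uncertified comparisons in step 2 achieve this, because their error probabilities decay geometrically with rank.

### 5.2 The Sample-the-Pivot algorithm (three batches)

By Corollary 8(c), even a weak pivot settles all separated pairs except those in which both items are heavier than it. So it suffices to find a pivot with few items above it.

**Algorithm 3: Sample-the-Pivot**

1. *Batch 1.* Draw a uniformly random set $V_0$ of size $N=\max\{k,\lceil\sqrt n\rceil\}$. Run Shuffle-and-Count$(V_0,\emptyset,d_0+\lceil24\Gamma N/k\rceil)$, and let $b\in V_0$ be unbeaten.
2. *Batch 2.* Run Shuffle-and-Count$([n],\{b\},12d_0)$. Put $C=\{j\ne b:Y_j^1\le4\Gamma\}$.
3. *Batch 3.* Orient the pairs inside $C$ by Count-and-Rank$(C)$.
4. Orient the other pairs by the certificates of batch 2, arbitrarily if these are absent or conflicting.

**Theorem 10 (Sample-the-Pivot: correctness and sample complexity).** Algorithm 3 returns a correct tournament with probability at least $1-\delta$ and has sample complexity $O(A)$.

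### 5.3 The Shortlist-and-Rank algorithm (two batches)

With two batches, the shortlist $C$ must be chosen before the other items have been scored against the pivot. The first batch gives a safe list $V$ of about $H\ln n$ items, which is too many to pass to Count-and-Rank. We pass it a list of about $H$ items instead, and add two inexpensive runs on $V$. If a separated pair escapes all the certificates, its members have a polynomially smaller expected number of first-batch losses than the threshold for $C$. This places them in $C$ with high probability.

Let $\gamma=4\kappa\lambda$ and $\tau=\lceil3c_0\ell\rceil$, where $c_0\ge3$ is the universal constant in (7) below.

**Algorithm 4: Shortlist-and-Rank**

1. *Batch 1.* Run Shuffle-and-Count$([n],\emptyset,d_1)$ with $d_1=20d_0+\lceil48\tau(1+\frac n{kH})\rceil$. Let $b$ be unbeaten.
2. Put $C=\{u:Y_u^1<\tau\}$. Let $V$ be the set $\{b\}\cup\{u:Y_u^1\le4\gamma\}$, padded. Put $d_2=\lceil d_0n/|V|\rceil$.
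3. *Batch 2.* Run the following in parallel:
   - (I) Shuffle-and-Count$([n],\{b\},d_0)$;
   - (II) Shuffle-and-Count$(V,\{b\},d_2)$;
   - (III) Shuffle-and-Count$(V,\emptyset,d_2)$;
   - (IV) Count-and-Rank$(C)$.
4. Orient the pairs inside $C$ by run IV. Orient the others by the certificates of runs I–III, arbitrarily if these are absent or conflicting.

**Theorem 11 (Shortlist-and-Rank: correctness and sample complexity).** Algorithm 4 returns a correct tournament with probability at least $1-\delta$ and has sample complexity $O(A+B_2)$.

## 6 Lower Bounds

The first bound is due to Saha and Gopalan (2019), who state it for symmetric algorithms. For completeness we prove it for all algorithms, using the counting argument that they adapt from Kalyanakrishnan et al. (2012).

**Theorem 12 (Any number of batches).** $T_\infty\ge A/48$.

The next two bounds hold even if every play reveals its full ranking.

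**Theorem 13 (One batch).** $T_1\ge B_1/3$.

**Theorem 14 (Two batches).** $T_2\ge B_2/192$.

*Proof (sketch).* In a reference instance, $N\approx H$ random items have equal weight and the rest are negligible. In the alternatives, two of these $N$ items have weights $1$ and $1-\epsilon$, and the others have weight $1/N$. If the two strong items meet members of the group $X$ times in the first batch, they imitate the reference instance with likelihood ratio at least $N^{-X}$.

The learner then has two options. It can make $X$ of order $\ell$, which costs about $n^2\ell/(k^2N)$ plays. Or it can be ready in the second batch to order a typical pair of the group, which costs about $N^2L/(k^2\epsilon^2)$ plays. By (1), both are of order $B_2$. The full proof is in Appendix D.3.

## 7 The Role of the Subset Size

Comparing $B_1$ and $B_2$ with $A$ gives the following.

**Corollary 15.** Fix $\delta$. One batch attains the order of the adaptive sample complexity if and only if $k^2=\Omega(mn/\ln n)$. Two batches do so if and only if $k^2=\Omega\big(m(n\epsilon^4)^{1/3}/\ln n\big)$. Three batches always do.

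For fixed $\epsilon$ and $\delta$, the smallest sufficient subset sizes have the following orders.

| Feedback | One batch | Two batches | Three batches |
|---|---|---|---|
| Winner | $\sqrt{n/\ln n}$ | $n^{1/6}/\sqrt{\ln n}$ | $2$ |
| Full ranking | $n/\ln n$ | $n^{1/3}/\ln n$ | $2$ |

**Remark 1.** The overheads $B_1$ and $B_2$ do not depend on $m$, and $A$ does not depend on $k$. Deeper feedback lowers the cost of estimation, while larger subsets lower the cost of making the few heavy items meet.

**Remark 2.** Saha and Gopalan also consider a multiplicative objective, in which $i$ must precede $j$ whenever $\frac{\theta_i}{\theta_i+\theta_j}\ge\frac12+\epsilon$. They relate the two objectives for bounded weights. For unbounded weights, the two need very different numbers of batches.

To see this, take $k=2$, $\epsilon=\frac14$ and $\delta=1/n$, and let all ratios of consecutive weights tend to infinity (see the limiting argument in Appendix D). An $r$-batch algorithm for the multiplicative objective becomes a noiseless sorting algorithm with error at most $1/n$. Check its consecutive pairs, and compare all pairs if the check fails. This gives a zero-error sorter with $r+2$ rounds and $O(n)$ additional expected comparisons. Such a sorter needs $\Omega(n^{1+1/(r+2)})$ expected comparisons (Alon and Azar, 1988). Hence a budget of $O(n\ln n)$ plays requires $\Omega(\ln n/\ln\ln n)$ batches, against three for Definition 1.

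## 8 Conclusion and Future Work

We have determined the sample complexity of PAC ranking in the PL model for every number of batches. The subset size, which is absent from the adaptive rate, divides the cost of limited adaptivity by $k^2$.

Our constants are large and have not been optimised, and we report no experiments. Algorithm 2 has a deterministic budget, whereas the bounds for Algorithms 3 and 4 hold in expectation. For fixed $\delta$, Markov's inequality turns them into deterministic budgets of the same order. Whether this is possible uniformly in $\delta$ remains open, as does the exact batch trade-off for the multiplicative objective.

---

# Supplementary for Batched Ranking with Subset-wise Preferences

## A Appendix for Section 3

### A.1 Proof of Lemma 4

Let $\theta_i\ge\theta_j+2\epsilon$. If $j\to u$, then $\theta_u<\theta_j+\epsilon\le\theta_i-\epsilon$, so $i\to u$. Also $i\to j$. Hence $i$ has strictly larger out-degree than $j$. ∎

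## B Appendix for Section 4

### B.1 Proof of Lemma 5

Relative entropy dominates squared Hellinger distance, so

$$(\psi(q)-\psi(p))^2\le2\big[(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2\big]\le2\,\mathrm{kl}(q,p).$$

The first claim follows from the Chernoff bound $\Pr(d\,\mathrm{kl}(Y/d,p)\ge x)\le2e^{-x}$.

A run has at most $2n^2$ counts. It is therefore inaccurate with probability at most $4n^2e^{-3\Lambda}=4\delta^3/n\le\delta/(1000n)$. Finally, $|\sqrt q-\sqrt p|\le|\psi(q)-\psi(p)|$, which gives (2). ∎

### B.2 Proof of Lemma 6

The set $U$ consists of at most one fixed item and a uniform sample without replacement. Its membership indicators are therefore nonpositively correlated. For $R=\sum_{u\in U}y_u$ with fixed $y_u\in(0,1]$, this fact and Cauchy–Schwarz give

$$\mathrm{Var}\,R\le\mathbb ER,\qquad \mathbb E\frac R{1+R}\ge\frac{(\mathbb ER)^2}{\mathbb E[R(1+R)]}\ge\frac{\mathbb ER}{2+\mathbb ER}.\tag{3}$$

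Let $W=\sum_{u\in U}\theta_u$. Then $f_j=\mathbb E\frac{W/\theta_j}{1+W/\theta_j}$, and $W/\theta_j\ge\sum_{u\in U}\frac{\theta_u}{\theta_u+\theta_j}$. So (3) gives the lower bound in (a).

A companion $u$ finishes ahead of $j$ with probability $\frac{\theta_u}{\theta_u+\theta_j}$. This gives (b), and a union bound gives the upper bound in (a).

For (c), we have $z_j\ge\frac{k-1}{|V|-1}\cdot\frac{t-1}2\ge\frac{kt}{8|V|}$, and $f_j\ge\min\{1,z_j\}/3$ by (a). ∎

### B.3 Proof of Lemma 7

Let $U$ be the companion set of $j$, let $W$ be its total weight, and put $\mu=\mathbb EW\le k-1$. Let $W_t$ be the weight remaining in $U$ after its first $t-1$ members have finished, so that $W_1=W$ and $W_k=0$.

Given $U$ and its finishing order, the gaps between successive clocks of $U$ are independent exponentials with rates $W_1,W_2,\dots$. So, given $U$, an additional item of weight $x$ misses the first $s$ places with probability

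$$G_x(s)=\mathbb E\Big[\prod_{t=1}^s\frac{W_t}{W_t+x}\,\Big|\,U\Big].$$

In particular, $p_j^s=\mathbb EG_{\theta_j}(s)$.

The companion set of $i$ has the law of $U$ with $i$, if present, replaced by $j$. This also holds when one of the two items is the pivot, by the convention in step 2 of Algorithm 1. If $\theta_i\ge\theta_j$, the replacement can only slow a companion's clock. Hence $p_i^s\le\mathbb EG_{\theta_i}(s)\le p_j^s$, which is the first claim.

Now put $x=\theta_j$ and suppose that $x+g\le\theta_i\le1$. We prove two estimates.

*The gap between the means.* For each $t$,

$$\frac{W_t+x}{W_t+x+g}\le1-\frac g{W+1}.$$

Since $1-(1-y)^s\ge\frac{sy}{1+sy}$ for $y\in[0,1]$, it follows that

$$G_x(s)-G_{x+g}(s)\ge G_x(s)\,\frac{sg}{W+2s}.$$

Take expectations, apply Cauchy–Schwarz, and use $G_x(s)\le1$. This gives

$$p_j^s-p_i^s\ge sg\,\frac{(\mathbb EG_x(s))^2}{\mathbb E[G_x(s)(W+2s)]}\ge\frac{sg\,(p_j^s)^2}{\mu+2sp_j^s}.\tag{4}$$

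*The chance of being placed.* We claim that

$$1-p_j^s\le8s/\mu.\tag{5}$$

This is trivial if $\mu\le8s$. Otherwise, (3) and Chebyshev's inequality give $\Pr(W<\mu/2)\le4/\mu$. On the complementary event, $W_t\ge\mu/2-s\ge\mu/4$ for all $t\le s$, so $1-G_x(s)\le4s/\mu$. Adding the two contributions proves (5).

**Case 1: $f_j\le\frac12$.** By (3), $f_j\ge\mathbb E\frac W{1+W}\ge\frac\mu{2+\mu}$, so $\mu\le4f_j$. Then (4) with $s=1$ gives $f_j-p_i^1\ge gf_j/6$. Therefore

$$\psi(f_j)-\psi(p_i^1)\ge\sqrt{f_j}-\sqrt{p_i^1}\ge g\sqrt{f_j}/12.$$

**Case 2: $f_j>\frac12$.** Let $s\le m$ be the largest index with $p_j^s>\frac12$, and put $v=\min\{1,s/\mu\}$. The right side of (4) increases with $p_j^s$, so

$$p_j^s-p_i^s\ge\frac{sg}{4(\mu+s)}\ge\frac{gv}8.$$

By (5), $1-p_j^s\le8v$. Concavity of the square root now gives

$$\psi(p_j^s)-\psi(p_i^s)\ge\sqrt{1-p_i^s}-\sqrt{1-p_j^s}\ge\sqrt{8v+gv/8}-\sqrt{8v}\ge\frac{g\sqrt v}{48}.$$

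If $s=m$, then $v\ge m/k$. If $s<m$, then $\frac12\le1-p_j^{s+1}\le16s/\mu$ by (5), so $v\ge\frac1{32}$. In both cases $v\ge m/(32k)$, and $48\sqrt{32}<300$. ∎

### B.4 Proof of Corollary 8

In an accurate run, each empirical difference of $\psi$-values is within $2\sqrt{\lambda/d}$ of the true difference. Part (a) thus follows from the first claim of Lemma 7.

For (b), suppose that $df_j\ge\kappa\lambda/g^2$. We also have $dm/k\ge\kappa\lambda/g^2$. By Lemma 7, some true difference is at least $\sqrt{\kappa\lambda/d}/300>4\sqrt{\lambda/d}$, so the pair is certified.

For (c), if $j=b$, then $i$ is always a companion of $j$. Lemma 6(b) gives $f_j>\frac12$, contradicting (b). So $j\ne b$, and

$$\frac{\theta_b}{\theta_b+\theta_j}\le f_j<\frac\Gamma d\le\frac13.$$

This gives the bound on $\theta_b/\theta_j$. Since $\theta_i>\theta_j>\theta_b$, also $i\ne b$. ∎

## C Appendix for Section 5

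### C.1 Proof of Theorem 9

The number of plays is at most $4d|V|/k=O\big(A+\frac{|V|^2L}{k^2\epsilon^2}\big)$. The stated bound follows from $|V|=\max\{|C|,k\}$ and $L/\epsilon^2\le A$.

In an accurate run, all certificates are right, and every separated pair with $f_j>\frac12$ is certified. Consider a separated pair $(i,j)$ with $f_j\le\frac12$, where $j$ has rank $t$ within $V$. By Lemma 7(a), the event $Y_i^1\ge Y_j^1$ requires one of the two $\psi$-values to deviate by at least $\epsilon\sqrt{f_j}/24$. By Lemma 6(c), $d\epsilon^2f_j\ge\frac\kappa{24}\min\{\lambda,tL\}$. Lemma 5 therefore gives

$$\Pr(Y_i^1\ge Y_j^1)\le4e^{-d\epsilon^2f_j/1152}\le4e^{-72\min\{\lambda,tL\}}.$$

There are fewer than $t$ choices of $i$ for this $j$. The total error probability is thus at most

$$\frac\delta{1000n}+\sum_{t=2}^n4t\big(\delta^{72t}+e^{-72\lambda}\big)\le\frac\delta5.\qquad∎$$

### C.2 Proof of Theorem 10

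Let $\mathcal E$ be the event that the runs in batches 1 and 2 are accurate. Then $\Pr(\mathcal E^c)\le\delta/(500n)$. Below, $d=12d_0\ge36\Gamma$.

*Correctness.* On $\mathcal E$, let $(i,j)$ be a separated pair that batch 2 does not certify. By Corollary 8 and Lemma 7, $i,j\ne b$ and $df_i\le df_j<\Gamma$. By (2), both counts are at most $(\sqrt\Gamma+\sqrt\lambda)^2\le4\Gamma$, so $i,j\in C$. Theorem 9 applies conditionally on $C$, and the total error probability is below $\delta$.

*Sample complexity.* Batch 1 costs $O(A+\Gamma N^2/k^2)$, which is $O(A)$ because $N^2\le k^2+4n$ and $m\le k\le n$. Batch 2 costs $O(A)$. It remains to bound $\mathbb E|C|^2$.

Let $w=\max_{u\in V_0}\theta_u$. Dividing the weights in $V_0$ by $w$ does not change the law of batch 1, so Section 4.2 applies to the rescaled weights. By Lemma 6(c), every item of rank at least $2$ within $V_0$ has at least $\Gamma$ expected losses in that batch. On $\mathcal E$, Corollary 8(b) then shows that the unbeaten item has $\theta_b>(1-\epsilon)w\ge\frac34w$.

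Also on $\mathcal E$, (2) shows that each $j\in C$ has $df_j\le9\Gamma$ in batch 2, so $f_j\le\frac14$. Lemma 6(b) gives $\theta_j\ge3\theta_b>w$. Hence $|C|\le M$, where $M$ is the number of items heavier than every member of $V_0$.

The event $M\ge t$ requires $V_0$ to miss the $t$ items of best rank, so $\Pr(M\ge t)\le(1-t/n)^N\le e^{-t/\sqrt n}$. Using $\sum_{t\ge1}te^{-at}\le a^{-2}$, we get

$$\mathbb E|C|^2\le\sum_{t\ge1}2te^{-t/\sqrt n}+n^2\Pr(\mathcal E^c)\le3n.$$

By Theorem 9, batch 3 costs $O\big(A+\frac{nL}{k^2\epsilon^2}\big)=O(A)$ in expectation. ∎

### C.3 Proof of Theorem 11

Unmarked quantities $f_u,z_u,Y_u^1$ refer to batch 1. Since $\gamma\le\Gamma/4$ and $\tau\ge\ell$, we have

$$d_1\ge240\gamma,\qquad d_1\ge\frac{n\ell}{kH}.\tag{6}$$

Let $\mathcal E$ be the event that batch 1 and runs I–III are accurate. Then $\Pr(\mathcal E^c)\le\delta/(250n)$.

**Lemma 16.** There is a universal constant $c_0\ge3$ with the following property. On $\mathcal E$, every separated pair $(i,j)$ that is certified by none of runs I–III satisfies

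$$d_1f_i\le d_1f_j\le c_0\,\ell\,n^{-1/4}.\tag{7}$$

*Proof.* The only properties of $d_1$ used are (6) and $d_1\ge d_0$, so $c_0$ does not depend on the choice of $\tau$.

*Step 1: $V$ contains every item at least as heavy as $b$.* Corollary 8(c), applied to run I, gives $\theta_b<\theta_j/2\le\frac12$. An item of weight $1$ was not certified over $b$ in batch 1. So Corollary 8(b) with $g=\frac12$ gives

$$d_1f_b<\gamma.\tag{8}$$

If $\theta_u\ge\theta_b$, then $d_1f_u<\gamma$ by Lemma 7, and $Y_u^1\le4\gamma$ by (2). This applies in particular to $b$, $i$ and $j$.

*Step 2: $V$ is small.* If $|V|=k$, then $i$ is always a companion of $j$ in run III. The loss probability of $j$ in that run then exceeds $\frac12$, contradicting Corollary 8(b). So $|V|>k$, and no padding took place.

By (2), every $u\in V$ therefore has $d_1f_u\le9\gamma$. Some member of $V$ has rank at least $|V|$ in $[n]$. Writing $\eta=|V|/n$, Lemma 6(c) gives $d_1\min\{1,k\eta\}\le216\gamma$. By (6), the minimum must be $k\eta$. Hence

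$$\eta d_1\le108\gamma,\qquad \eta\le\frac{216\gamma H}{n\ell}.\tag{9}$$

*Step 3: $j$ rarely loses in batch 1.* We split the sum

$$z_j=\frac{k-1}{n-1}\sum_{u\ne j}\frac{\theta_u}{\theta_u+\theta_j}$$

according to whether $u\in V$. Note that $\Gamma/d_2\le\eta/3$.

In run III, Corollary 8(b) and Lemma 6(a) give $z_j^{\mathrm{III}}\le4\eta/3$. So the terms with $u\in V$ contribute $\frac{|V|-1}{n-1}z_j^{\mathrm{III}}\le2\eta^2$.

In run II, Corollary 8(c) gives $\theta_b/\theta_j\le\eta/2$. If $u\notin V$, then $\theta_u<\theta_b$ by Step 1, and so

$$\frac{\theta_u}{\theta_u+\theta_j}\le\frac\eta2\cdot\frac{\theta_u}{\theta_b}\le\eta\,\frac{\theta_u}{\theta_u+\theta_b}.$$

These terms contribute at most $\eta z_b\le4\eta f_b$, where $f_b\le\frac12$ by (6) and (8).

Combining the two parts with (8) and (9),

$$d_1f_j\le d_1z_j\le2\eta(\eta d_1)+4\eta\gamma\le220\,\eta\gamma=O\Big(\frac{\gamma^2H}{n\ell}\Big).$$

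Since $\gamma=24\kappa\ell\ln n$ and $H\le n^{2/3}$, this is $O(\ell n^{-1/3}\ln^2n)=O(\ell n^{-1/4})$. Finally, $f_i\le f_j$ by Lemma 7. ∎

*Correctness.* The set of items $u$ with $d_1f_u\le c_0\ell n^{-1/4}$ is deterministic. For each such item,

$$\Pr(u\notin C)=\Pr(Y_u^1\ge\tau)\le\Big(\frac{e\,d_1f_u}\tau\Big)^\tau\le n^{-\tau/4}\le n^{-2\ell}=\frac{\delta^2}{n^2}.$$

So all of them lie in $C$, except with probability $\delta^2/n$. On this event and $\mathcal E$, Lemma 16 shows that every separated pair is certified or lies inside $C$, and no certificate is wrong. Run IV fails with probability at most $\delta/5$. The three failure probabilities sum to less than $\delta$.

*Sample complexity.* Batch 1 costs $O\big(A+\frac{n\ell}k+\frac{n^2\ell}{k^2H}\big)=O(A+B_2)$. Runs I–III cost $O(A)$, whatever the set $V$ is.

For run IV, consider the item of rank $t\ge\max\{2,H\}$. By Lemma 6(c), its expected count in batch 1 is at least

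$$\min\{d_1/24,\;2\tau t/H\}\ge2\tau.$$

A binomial variable with mean $a$ falls below $a/2$ with probability at most $e^{-a/8}$. So this item lies in $C$ with probability at most $e^{-d_1/192}+e^{-t/(4H)}\le n^{-2}+e^{-t/(4H)}$.

The ranks of the members of $C$ sum to at least $|C|^2/2$. Therefore

$$\mathbb E|C|^2\le\sum_{t=1}^n2t\,\Pr(\text{the item of rank }t\text{ lies in }C)=O(1+H^2).$$

By Theorem 9 and (1), run IV costs $O(A+B_2)$ in expectation. ∎

## D Appendix for Section 6

Fix an $(\epsilon,\delta)$-PAC algorithm with worst-case sample complexity $T<\infty$. We use four facts.

**Chain rule.** The relative entropy between the transcripts under two instances equals the expected sum, under the first instance, of the relative entropies of the plays made (see Kaufmann et al., 2016).

**Testing.** For laws $P,P'$ and an event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Bretagnolle and Huber, 1979).

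**Limits of instances.** Suppose the feedback law of every subset converges along a sequence of instances. Then the probability of each finite transcript converges. There are finitely many transcripts with at most $t$ plays, and they have total probability at least $1-T/t$. So the transcript laws converge in total variation. In the limit, the expected cost is at most $T$ by Fatou's lemma, and any event that is an error along the sequence has probability at most $\delta$.

We may therefore use items of weight $0$, meaning a common weight that tends to $0$. Such items finish last, in uniformly random order.

**Swapping two weights.** Exchanging the weights $1$ and $1-\epsilon$ of two items changes the law of their clocks by relative entropy $\epsilon^2/(1-\epsilon)\le2\epsilon^2$. By data processing, the same bound holds for any play.

In D.2 and D.3 we let every play reveal its full ranking, which can only help the algorithm.

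### D.1 Proof of Theorem 12

For nonempty $S\subseteq[n-1]$, let $P_S$ be the transcript law when the items of $S$ have weight $1$, item $n$ has weight $1-\epsilon$, and the others have weight $1-2\epsilon$. Let $\hat S$ be the set of items ranked before $n$. Then $P_S(\hat S=S)\ge1-\delta$.

Put $q=\lfloor(n-1)/2\rfloor$. Draw $S$ uniformly among the sets of size $q$, and $a$ uniformly from $[n-1]\setminus S$. Given $S'=S\cup\{a\}$, the item $a$ is uniform in $S'$, and the $q+1$ events $\{\hat S=S'\setminus\{a\}\}$ are disjoint errors under $P_{S'}$. Hence $\mathbb E\,P_{S\cup\{a\}}(\hat S=S)\le\delta/(q+1)$.

By data processing, convexity, and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$,

$$\mathbb E\,\mathrm{KL}(P_S,P_{S\cup\{a\}})\ge(1-\delta)\ln\frac{q+1}\delta-\ln2\ge\frac\Lambda2.$$

Each play consists of $m$ successive draws. Consider a draw that selects $a$ with probability $p$ under $P_S$. Multiplying $\theta_a$ by $\beta=1/(1-2\epsilon)$ changes its law by relative entropy

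$$\ln(1+p(\beta-1))-p\ln\beta\le p(\beta-1)^2/2\le8\epsilon^2p.$$

Summing over $a$ and using the chain rule gives $\sum_{a\in[n-1]\setminus S}\mathrm{KL}(P_S,P_{S\cup\{a\}})\le8m\epsilon^2T$. The sum has $n-1-q\ge n/3$ terms, so $8m\epsilon^2T\ge n\Lambda/6$. ∎

### D.2 Proof of Theorem 13

The law of the plays does not depend on the instance. Some pair $\{a,b\}$ is therefore played together at most $T\frac{k(k-1)}{n(n-1)}\le Tk^2/n^2$ times in expectation.

Give $a$ and $b$ the weights $1$ and $1-\epsilon$, in either order, and give all other items weight $0$. Only plays containing both $a$ and $b$ distinguish these two instances. The relative entropy between the transcripts is thus at most $2\epsilon^2Tk^2/n^2$.

The two instances require opposite orders of $a$ and $b$. By the testing inequality, the relative entropy is at least $\ln\frac1{4\delta}\ge\frac23L$. Hence $T\ge B_1/3$. ∎

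### D.3 Proof of Theorem 14

If $H<2$, then $B_2\le L/\epsilon^2\le A$ by (1), and Theorem 12 suffices. Otherwise put $N=\lfloor H\rfloor$, so that $2\le N\le n$ and $H/2\le N\le H$.

**The instances.** For an $N$-set $Q$, let $\nu_Q$ give weight $1$ to the items of $Q$ and weight $0$ to the rest. For distinct $a,b\in Q$, let $\nu_{Q,a,b}$ have

$$\theta_a=1,\qquad\theta_b=1-\epsilon,\qquad\theta_u=1/N\quad(u\in Q\setminus\{a,b\}),\qquad\theta_u=0\quad(u\notin Q).$$

Let $\omega$ consist of the algorithm's random seed and the feedback from the first batch. It determines the second batch.

In what follows, $\mathbb E$ and $\Pr$ refer to drawing $(Q,a,b)$ uniformly and then drawing $\omega$ under the reference instance $\nu_Q$. Under this law, each batch has expected size at most $T$, and $(a,b)$ is still uniform given $(Q,\omega)$.

**The first batch.** Let $X$ be the number of triples $(S,u,v)$ in which $S$ is a first-batch play, $u\in S\cap\{a,b\}$ and $v\in(S\cap Q)\setminus\{u\}$. The first-batch plays are chosen independently of $(Q,a,b)$, so

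$$\mathbb EX\le Tk(k-1)\cdot\frac2n\cdot\frac{N-1}{n-1}\le\frac{2Tk^2N}{n^2}.\tag{10}$$

A play that avoids $a$ and $b$ has the same law under $\nu_Q$ and $\nu_{Q,a,b}$. Consider any other play, and suppose it contains $q$ items of $Q$. Under $\nu_Q$, each order of these items has probability $1/q!$. Under $\nu_{Q,a,b}$ their weights lie in $[1/N,1]$, so each order has probability at least $N^{-(q-1)}/q!$. This play contributes at least $q-1$ to $X$.

It follows that the likelihood ratio of $\omega$ under $\nu_{Q,a,b}$, relative to $\nu_Q$, is at least $N^{-X}$. The same holds for $\nu_{Q,b,a}$.

**The second batch.** Given $\omega$, let $D$ be the relative entropy between the laws of the second-batch feedback under $\nu_{Q,a,b}$ and $\nu_{Q,b,a}$. Consider a play containing $q\le k$ items of $Q$. It contributes $0$ to $D$ if it contains neither $a$ nor $b$, and at most $2\epsilon^2$ if it contains both.

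Suppose it contains exactly one of them. That item has weights $\theta$ and $\theta'$ in the two instances, where $\{\theta,\theta'\}=\{1,1-\epsilon\}$, and only its position is informative. Reveal the finishers one by one until it appears.

At a step where the other remaining items have total weight $x\le q/N\le1$, one of them finishes next with probability $\frac x{\theta+x}\le\frac47$. Bounding relative entropy by chi-squared divergence, this step contributes at most

$$\mathrm{kl}\Big(\frac x{\theta+x},\frac x{\theta'+x}\Big)\le\frac{x\epsilon^2}{\theta'(\theta+x)^2}\le\frac{2\epsilon^2q}N.$$

The expected number of steps is at most $\sum_{t\ge0}(4/7)^t=7/3$. So the play contributes at most $5\epsilon^2q/N$.

Given $(Q,\omega)$, the play contains both of $a,b$ with probability at most $q^2/N^2$, and exactly one with probability at most $2q/N$. Summing over the plays,

$$\mathbb ED\le\frac{12\,Tk^2\epsilon^2}{N^2}.\tag{11}$$

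**Combining the batches.** The instances $\nu_{Q,a,b}$ and $\nu_{Q,b,a}$ require opposite orders of $a$ and $b$. Given $\omega$, their conditional probabilities of misordering this pair sum to at least $\frac12e^{-D}$, by the testing inequality. Their unconditional probabilities of doing so sum to at most $2\delta$. Changing measure to $\nu_Q$ in the first batch and averaging over $(Q,a,b)$ gives

$$\mathbb E\big[N^{-X}e^{-D}\big]\le4\delta.\tag{12}$$

Suppose that $\mathbb ED<L/4$. Then (12) has two consequences.

First, Jensen's inequality gives $\mathbb EX\cdot\ln N\ge\ln\frac1{4\delta}-\frac L4\ge\frac{5L}{12}$.

Second, $\mathbb EX>\frac12$. Otherwise $\Pr(X=0)\ge\frac12$, and so $\mathbb E[D\mid X=0]<L/2$. Jensen's inequality on the event $\{X=0\}$ would then give $4\delta>\frac12\sqrt\delta$, contradicting $\delta\le\frac1{64}$.

Since $N\le n$, these two bounds give

$$\mathbb EX\ge\max\Big\{\frac12,\frac{5L}{12\ln n}\Big\}\ge\frac15\Big(1+\frac L{\ln n}\Big)=\frac\ell5.$$

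We have shown that either $\mathbb ED\ge L/4$ or $\mathbb EX\ge\ell/5$. By (10), (11) and (1),

$$T\ge\min\Big\{\frac{N^2L}{48k^2\epsilon^2},\ \frac{n^2\ell}{10k^2N}\Big\}\ge\frac{B_2}{192}.\qquad∎$$
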